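# Generic Nonparametric Identification of Causal Effects from One Proxy with a Gaussian Latent Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Liang (2026) model a missing confounder as an unknown function of a proxy, the encoder, plus Gaussian noise. We ask whether the observed distribution determines the causal effect in this model when the encoder, the latent dimension, and the treatment and outcome mechanisms are all unknown and nonparametric. Both the true and the competing encoders are assumed to be relevant, meaning that their values are not confined to a Lebesgue-null set. Starting from arbitrary mechanisms, we add to the outcome a Gaussian process in the confounder, such as a Matérn process of any order. For almost every draw, we determine all observationally equivalent models: up to an affine change of coordinates, each one discards part of the latent noise. If outcome noise is additive in both models, and the true model satisfies weak overlap and growth conditions, then the distribution of each potential outcome given the proxy is identified. This holds in every latent dimension, even with a binary treatment and a scalar outcome. We deduce consistency over classes with bounded smoothness. Examples show that neither genericity nor relevance can be omitted.

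## 1 Introduction

Observational studies identify the effect of a treatment $A$ on an outcome $Y$ by adjusting for confounders $Z$ that satisfy

$$Y(a)\perp\!\!\!\perp A\mid Z,$$

where $Y(a)$ is the potential outcome under treatment $a$. Often $Z$ is missing and only a proxy $X$ is recorded. A popular remedy is to fit a deep latent-variable model to $(X,A,Y)$ and adjust for the fitted latent variable (Louizos et al., 2017). The remedy is justified only if all models that fit the data give the same causal effect. Rissanen and Marttinen (2021) called this property *model identifiability*. They proved consistency for a linear model with one latent dimension and documented failures beyond it.

Fang and Liang (2026) proposed CI-StoNet, which writes the confounder as $Z=\mu(X)+e_z$, with Gaussian $e_z$ and an unknown encoder $\mu$. Its networks are meant to approximate mechanisms from nonparametric classes such as Hölder classes, and the authors assert that equivalent parameterizations give the same causal effect. However, their parameter recovery theorem assumes that the population update has a unique maximizer and is a contraction. Their approximation bound concerns the law of the complete data, including $Z$. Whether the observed law determines the effect is therefore left unresolved.

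Existing identification results use information that this model does not supply. Kuroki and Pearl (2014) and Vollmer et al. (2026) handle one proxy when its error mechanism is known. Miao et al. (2018) use two proxies. Schennach (2013) treats the Berkson model, in which $\mu$ is the identity, with the help of an instrument. Park et al. (2024) and Xu and Gretton (2025) use one proxy and a bridge function linking it to the outcome, which in the latter paper is deterministic. For deep generative models, Khemakhem et al. (2020), Wu and Fukumizu (2021) and Kivva et al. (2022) require some injectivity of the decoder. Wu (2026) allows non-injective piecewise affine decoders with invertible pieces. A binary treatment and a scalar outcome cannot meet such injectivity conditions when there are several confounders.

In this paper, we show that the Gaussian latent layer identifies the causal effect for almost every mechanism, without any network restriction. All models compared are assumed to have relevant encoders (Assumption 2). The results are as follows.

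(i) **All equivalent models.** Take any conditional law of $(A,Y)$ given $Z$, and add $W(Z)$ to the outcome, where $W$ is a Gaussian process such as a Matérn process. For almost every $W$, the encoder is determined up to an affine map. The remaining ambiguity is a single covariance matrix (Theorems 1 and 2).

(ii) **Point identification.** Suppose also that the models have additive outcome noise, as in CI-StoNet, and that the true model satisfies weak overlap and growth conditions. Then this ambiguity does not affect the law of $Y(a)$ given $X$ (Theorem 3). Competing models may have any latent dimension and any measurable mechanisms.

(iii) **Consistency and limits.** For these generic models, fitting the observed law over a class with bounded smoothness gives consistent causal estimates (Theorem 4). Identification can fail for exceptional smooth mechanisms, for competitors that are not relevant, and in the version of CI-StoNet without a proxy (Proposition 1).

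The proof continues the observed law to complex values of the encoder. A random mechanism almost surely makes this continuation injective and forces it to grow rapidly in imaginary directions. These two properties exclude every nonlinear change of encoder.

Generic statements have precedents in latent class models (Allman et al., 2009) and for completeness (Andrews, 2017). Our notion is modeled on prevalence (Hunt et al., 1992). The injectivity step adapts the dimension count of Sauer et al. (1991). The principle that growth restricts the inner factor of a composite entire function goes back to Pólya (1926).

## 2 The Gaussian Latent Layer for Proxy Variables

### 2.1 The Model

The proxy $X$ and the treatment $A\in\mathcal A$ take values in standard Borel spaces, and $Y$ is real. A *model* is a triple $(d,\mu,K)$, where $\mu$ is a measurable map into $\mathbb R^d$ and $K$ is a Markov kernel, such that

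$$Z=\mu(X)+e_z,\qquad e_z\sim N(0,I_d)\text{ independent of }X,\qquad (A,Y)\mid (Z,X)\sim K(\cdot\mid Z).\tag{1}$$

An unknown nonsingular covariance for $e_z$ reduces to (1) by a linear change of coordinates. Two models are *equivalent* if they give the same law of $(X,A,Y)$. Throughout, $\phi$ is the standard normal density.

**Assumption 1** (Causal conditions). $Y=Y(A)$ and $Y(a)\perp\!\!\!\perp(A,X)\mid Z$. For a fixed $\sigma$-finite measure $\nu$ on $\mathcal A$,
$$K(da,dy\mid z)=\pi(a\mid z)\,\nu(da)\,K(dy\mid z,a),\qquad \pi>0.$$

All models are taken to satisfy Assumption 1. The law of $Y(a)$ given $X=x$ is then

$$Q(\cdot\mid a,x)=\int K(\cdot\mid z,a)\,\phi(z-\mu(x))\,dz.\tag{2}$$

Equalities involving $Q$ are understood for $\nu$-almost every $a$ and almost every $x$. The family $Q$ determines average, conditional and quantile treatment effects whenever they exist.

**Assumption 2** (Relevance). The law of $\mu(X)$ is not concentrated on a Lebesgue-null subset of $\mathbb R^d$.

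A model satisfying Assumption 2 is called *relevant*. It suffices that $X$ has a positive density near one point where $\mu$ is $C^1$ with Jacobian of rank $d$. The range of $\mu$ may be arbitrarily small.

A model is *additive* if $K(\cdot\mid z,a)$ is the law of

$$m(z,a)+e_y,\tag{3}$$

where $e_y$ has mean zero, finite variance, and an unknown law that may depend on $a$ but not on $z$. The basic proxy model of Fang and Liang (2026) is additive.

### 2.2 Theoretical Guarantees

#### 2.2.1 Model-based Identifiability

The conditional law of $(A,Y)$ given $X=x$ is $F(\mu(x))$, where

$$F(u)=\int K(\cdot\mid z)\,\phi(z-u)\,dz.$$

For $u\in\mathbb C^d$, put $u\cdot u=\sum_j u_j^2$ and $\phi(u)=(2\pi)^{-d/2}e^{-u\cdot u/2}$. Then $F(u)$ is a complex measure, and its integral against any bounded measurable function is entire in $u$. Its total variation satisfies

$$\|F(u)\|\le e^{|\operatorname{Im}u|^2/2}.\tag{4}$$

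We call $K$ *resolving* if it has the following two properties.

**(R1)** $F$ is injective on $\mathbb C^d$.

**(R2)** There are $z_*\in\mathbb R^d$ and $\delta,\kappa,R>0$ such that, for all $s,v\in\mathbb R^d$ with $|v|\ge\max(R,|s|/2)$,
$$\|F(z_*+s+iv)\|\ \ge\ |v|^{-\kappa}\exp\left(\tfrac12|v|^2-\tfrac12|s|^2+\delta|s|\right).$$

Property (R1) concerns distributions. It does not require that $Z$ can be recovered from $(A,Y)$.

Fix an open ball $B\subset\mathbb R^d$. A centered Gaussian process $W$ on $\mathbb R^d$ with continuous paths is *admissible* if its Cameron–Martin space contains $C_c^\infty(B)$. Matérn processes of every order are admissible, since their Cameron–Martin spaces are Sobolev spaces. They remain admissible after multiplication by a nonzero constant, or by a smooth cutoff equal to one on $B$.

**Theorem 1** (Almost every kernel is resolving). *Let $W$ be admissible.*

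*(i) Let $K_0$ be any kernel. Let $K_W(\cdot\mid z)$ be the law of $(A,Y+W(z))$ when $(A,Y)\sim K_0(\cdot\mid z)$. Then $K_W$ is almost surely resolving.*

*(ii) Let $\mathcal A=\{0,1\}$. Fix an additive outcome mechanism with $m(\cdot,1)$ continuous and nonconstant on $B$, and any measurable $g:\mathbb R^d\to\mathbb R$. Then the kernel with $\pi(1\mid z)=\operatorname{expit}(g(z)+W(z))$ is almost surely resolving.*

For a covariance matrix $S$, write $\mathsf P_Sf(z)=\mathbb E f(z+\xi)$ with $\xi\sim N(0,S)$. Put $\mathsf P=\mathsf P_I$ and $K_S=\mathsf P_SK$.

**Theorem 2** (All equivalent models). *Let $(d,\mu,K)$ and $(\tilde d,\tilde\mu,\tilde K)$ be equivalent relevant models, and let $K$ be resolving. Then there is a surjective affine map $T\tilde z=\Lambda\tilde z+b$, with $S=I-\Lambda\Lambda^\top\succeq0$, such that*

$$\mu(X)=T\tilde\mu(X)\ \text{ a.s.},\qquad \tilde K(\cdot\mid\tilde z)=K_S(\cdot\mid T\tilde z)\ \text{ for a.e. }\tilde z.\tag{5}$$

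*Conversely, every $S$ with $0\preceq S\prec I$ arises from an equivalent relevant model. If $\tilde K$ is also resolving, then $\tilde d=d$, $T$ is an isometry, and $\tilde Q=Q$.*

**Remark 1.** Theorem 2 gives the sharp identified set when no structure is imposed on the outcome. Suppose that $m_a(z)=\mathbb E[Y\mid Z=z,A=a]$ is bounded, and write $\pi_a=\pi(a\mid\cdot)$. The possible values of $\mathbb EY(a)$ are exactly

$$\mathbb E\left[\mathsf P_{I-S}\left(\frac{\mathsf P_S(\pi_am_a)}{\mathsf P_S\pi_a}\right)(\mu(X))\right],\qquad 0\preceq S\prec I.$$

The value at $S=0$ is the truth. At $S=I$, the formula becomes direct adjustment for $X$.

Additivity removes this ambiguity under the following condition, which is imposed on the true model only.

**Assumption 3** (Overlap and growth). For each $a$, $|m(\cdot,a)|$ is bounded by a polynomial. The function $\pi(a\mid\cdot)$ is bounded above, is bounded away from zero on each ball, and satisfies $\log\pi(a\mid z)=o(|z|^2)$ as $|z|\to\infty$.

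The condition on $\pi$ is weaker than uniform overlap. For example, it holds for a logistic link applied to any Lipschitz function.

**Theorem 3** (Identification). *Let the true model be relevant and additive, satisfy Assumption 3, and have a resolving kernel. Then every equivalent relevant additive model has $\tilde Q=Q$.*

Theorems 1 and 3 together give our main conclusion.

**Corollary 1.** *Fix a dimension $d$, an outcome noise law as in (3), and functions $\pi$ and $m_0$ satisfying Assumption 3. Let $W$ be admissible with paths of at most linear growth, and set*
$$m(z,a)=m_0(z,a)+W(z).$$
*For almost every $W$, simultaneously for all proxy distributions and relevant encoders, the law of $(X,A,Y)$ determines $Q$ among all relevant additive models.*

**Remark 2.** In Corollary 1, only the baseline outcome function is generic. Apart from Assumption 3, the treatment mechanism and the contrasts $m(z,a)-m(z,a')$ are arbitrary. The perturbation can be confined to a small ball and made arbitrarily small in any fixed Hölder norm. For a binary treatment, Theorem 1(ii) with Lipschitz $g$ reverses the roles. The outcome function may then be any continuous function of polynomial growth with $m(\cdot,1)$ nonconstant on $B$, including a finite neural network, and the propensity is generic.

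#### 2.2.2 Consistent Estimation

Let $\mathcal A$ be finite, and let $X$ have a positive density on $[0,1]^{d_x}$. For $L\ge1$, let $\mathcal C_L$ be the class of additive models such that:

1. $d\le L$ and $\|\mu\|_{C^2}\le L$, and the $d$th singular value of the Jacobian of $\mu$ is at least $1/L$ at some point.
2. The functions $m(\cdot,a)$ and $\log\pi(a\mid\cdot)$ are $L$-Lipschitz, with absolute value at most $L$ at the origin.
3. $e_y\sim N(0,\sigma^2)$ with $0\le\sigma\le L$.

Write $\psi(a\mid x)$ for the mean of $Q(\cdot\mid a,x)$.

**Theorem 4** (Consistency). *Suppose that the true model belongs to $\mathcal C_L$ and has a resolving kernel. If estimated models in $\mathcal C_L$ have observed laws that converge weakly in probability to the true one, then*
$$\max_a\sup_x|\hat\psi_n(a\mid x)-\psi(a\mid x)|\overset{p}{\to}0.$$
*With i.i.d. data, such estimators are obtained by minimum distance over any sieves $\mathcal N_n\subset\mathcal C_L$ that approximate the true observed law.*

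The sieves may consist of networks of growing width and depth, and the latent dimension need not be known.

## 3 Limits of Identification

**Proposition 1.**

*(i) There are equivalent relevant additive models with $d=3$, a binary treatment, $C^\infty$ mechanisms and encoders, and uniform overlap, whose average treatment effects differ.*

*(ii) Consider any additive model with a binary treatment and nondegenerate Gaussian outcome noise. It is equivalent to an additive model that has a different $Q$ and one extra latent coordinate, on which the encoder is zero.*

*(iii) In the proxy-free model $Z=\mu_1(A)+e_z$, $Y=\mu_2(Z,A)+e_y$ of Fang and Liang (2026), the law of $(A,Y)$ does not determine $\mathbb E\mu_2(Z,a)$, even when both networks are linear.*

By part (i), no finite-order or $C^\infty$ smoothness assumption can replace genericity. By part (ii), relevance must be imposed on the fitted model as well as on the truth. Rissanen and Marttinen (2021) observed a similar failure from a redundant latent dimension in experiments. Part (iii) is a simple instance of the kind of non-identification described by D'Amour (2019). It shows that the invariance asserted for CI-StoNet fails in general without a proxy.

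## 4 Conclusion

A Gaussian latent layer can replace both a second proxy and knowledge of the proxy mechanism. Among relevant models, and for almost every mechanism, it determines the encoder up to an affine map. With additive outcome noise and Assumption 3, it also determines the potential outcome distributions.

The results have several limitations. First, the exceptional set may contain a particular model of interest, and priors with analytic paths are not admissible. Second, the proof uses exact Gaussianity of $e_z$ and the absence of direct effects of $X$ on $A$ and $Y$. Third, Theorem 1 does not cover binary outcomes. Finally, the argument rests on analytic continuation and gives no convergence rate.

# Appendix

## A1 Supplementary Examples

**Proof of Proposition 1(i).** Let $X$ be uniform on $[2,3]^3$. Choose smooth functions on $\mathbb R$ as follows:

- $b\ge0$ is nonzero and supported in $[0,1]$;
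- $p$ has compact support, takes values in $[0,\frac14]$, and equals $\frac14$ on $[0,1]$;
- $q=\frac14-p$;
- $r$ takes values in $(\frac12,1)$ and has $r'>0$.

Set $m(z,0)=0$ and $m(z,1)=b(z_1)$, and fix the outcome noise. For small $t\ge0$, put

$$\pi_t(1\mid z)=p(z_1)e^{-tz_1}r(z_2)+q(z_1)r(z_3).$$

This function is bounded away from $0$ and $1$. Define $\mu_t(x)=(x_1+t,u_2,u_3)$ by

$$\mathsf Pr(u_2)=e^{tx_1+t^2/2}\,\mathsf Pr(x_2),\qquad \mathsf Pq(x_1+t)\,\mathsf Pr(u_3)=\mathsf Pq(x_1)\,\mathsf Pr(x_3).$$

Since $(\mathsf Pr)'>0$, these equations have smooth solutions on the cube for small $t$. The Jacobian of $\mu_t$ is triangular with positive diagonal, so the model is relevant.

Given $X=x$, the subdensity of $Z_1$ on $\{A=1\}$ is

$$p(z_1)\phi(z_1-x_1)\,\mathsf Pr(x_2)+q(z_1)\phi(z_1-x_1-t)\,\mathsf Pr(u_3).$$

The first term does not depend on $t$. The second is supported where $b=0$, and its total mass does not depend on $t$. Hence all these models are equivalent. Their average treatment effect $\mathbb E[\mathsf Pb(X_1+t)]$ is strictly decreasing in $t$. ∎

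**Proof of Proposition 1(ii).** Let $\Phi$ be the standard normal distribution function and $\sigma_a^2$ the outcome noise variance. Add a latent coordinate $H\sim N(0,1)$, independent of $(X,Z)$, and put

$$\tilde\pi(1\mid z,h)=\pi(1\mid z)+\pi(1\mid z)\pi(0\mid z)(2\Phi(h)-1).$$

Let $C_{z,a}$ be the distribution function of $H$ given $Z=z$ and $A=a$. Take

$$\tilde m(z,h,a)=m(z,a)+\sigma_a\Phi^{-1}(C_{z,a}(h)),$$

with no further outcome noise. The law of $(A,Y)$ given $(Z,X)$ is unchanged. However,

$$C_{z,1}=\Phi-\pi(0\mid z)\,\Phi\,(1-\Phi)<\Phi.$$

Thus $\tilde m(Z,H,1)<m(Z,1)+\sigma_1H$, and the law of $Y(1)$ changes. ∎

**Proof of Proposition 1(iii).** Take $\mu_1(a)=\lambda a$ and $\mu_2(z,a)=z-\lambda a$. Then $Y=e_z+e_y$ for every $\lambda$, whereas $\mathbb E\mu_2(Z,a)=\lambda(\mathbb EA-a)$. ∎

## A2 Theoretical Proofs

We use the following standard results. The letters $c$ and $C$ denote positive constants that may change from line to line.

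**(F1)** (Bogachev, 1998.) Let $h_1,\dots,h_N$ be linearly independent elements of the Cameron–Martin space $\mathcal H$ of $W$, with Gram matrix $\Gamma$. Then $W=W^\circ+\theta\cdot h$, where $\theta\sim N(0,\Gamma^{-1})$ is independent of $W^\circ$.

**(F2)** (Warren, 1968; Goldberg and Jerrum, 1995.) If $M\ge k$, then $M$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDM/k)^k$ sign vectors in $\{-1,0,1\}^M$.

**(F3)** (Chirka, 1989, §3.) A holomorphic image in $\mathbb C^k$ of an analytic set of dimension less than $k$ lies in a countable union of locally closed complex submanifolds of dimension less than $k$. Let $V\subset\mathbb C^k\times\mathbb C^d$ be a nonempty analytic set of pure dimension at least $k$ that projects injectively to $\mathbb C^k$. Then the projection is locally a one-sheeted analytic cover, so $V$ is the graph of a holomorphic map on an open subset of $\mathbb C^k$.

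**(F4)** (Radó's theorem; see Chirka, 1989.) A continuous function on $\mathbb C^k$ that is holomorphic outside its zero set is entire.

We also use the injectivity of $\mathsf P$ on tempered distributions, which follows by Fourier transformation.

### A2.1 Proof of Theorem 1

Put $N=4d+1$. Take affinely independent points $\zeta_0,\dots,\zeta_d\in B$, and translate coordinates so that their centroid is $z_*=0$. Choose $\delta>0$ so small that the balls $B_i=B(\zeta_i,\delta)$ have closures in $B$ and

$$\max_i s\cdot\zeta_i\ge2\delta|s|\qquad\text{for all }s\in\mathbb R^d.\tag{A1}$$

**Lemma A1.** *Let $K_w$, $w\in C(\mathbb R^d)$, be kernels, and let $\mathcal F$ be a family of real measurable functions bounded by one. Suppose that, for $f\in\mathcal F$,*
$$\int f\,dK_w(\cdot\mid z)=G_f(z,w(z)),$$
*where $G_f$ is measurable and is $C^2$ in its second argument, with bounded derivatives $\partial G_f$ and $\partial^2G_f$. Let $\mathcal W$ be the set of $w$ such that, for each $i$, the functions $\partial G_f(z,w(z))$, $f\in\mathcal F$, span a space of dimension at least $N$ in $L^\infty(B_i)$. If $W$ is admissible and lies in $\mathcal W$ almost surely, then $K_W$ is almost surely resolving.*

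*Proof.* Write $F_w$ for the map $F$ associated with $K_w$. Give $C(\mathbb R^d)$ the topology of locally uniform convergence, which is separable and metrizable.

**Step 1 (injectivity).** Fix $w^*\in\mathcal W$ and distinct $u_1^*,u_2^*\in\mathbb C^d$. Choose $f_1,\dots,f_N$ such that $g_j(z)=\partial G_{f_j}(z,w^*(z))$ are linearly independent on $B_0$.

Either the real or the imaginary part of $\phi(z-u_1^*)-\phi(z-u_2^*)$ is a nonzero real-analytic function $\varrho(z)$. Since $\varrho\ne0$ almost everywhere, the functions $g_j\varrho$ are linearly independent on $B_0$. Choose real $h_l\in C_c^\infty(B_0)$ with $\int h_lg_j\varrho=1_{\{j=l\}}$.

Let $\Theta(w,u_1,u_2)\in\mathbb R^N$ be the same part, real or imaginary, of

$$\left(\int f_j\,d\big(F_w(u_1)-F_w(u_2)\big)\right)_{j\le N}.$$

Its derivative in $w$ along $h_1,\dots,h_N$ is the identity at $(w^*,u_1^*,u_2^*)$. It is therefore invertible on an open neighborhood $\mathcal O$ of that point.

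Apply (F1) and fix $W^\circ$. By the implicit function theorem, the set

$$\{(\theta,u_1,u_2):(W^\circ+\theta\cdot h,u_1,u_2)\in\mathcal O,\ \Theta=0\}$$

is empty or a $C^1$ manifold of real dimension $4d<N$. Its projection to the $\theta$-space is Lebesgue-null. Hence, almost surely, $\Theta$ has no zero $(W,u_1,u_2)$ in $\mathcal O$. Countably many such neighborhoods cover $\mathcal W\times\{u_1\ne u_2\}$. This proves (R1).

**Step 2 (localization).** Define

$$L_f(w,u)=e^{u\cdot u/2}\int f\,dF_w(u)=\int G_f(z,w(z))\,e^{u\cdot z}\phi(z)\,dz.$$

For (R2), it suffices to show that $\sup_f|L_f(W,s+iv)|\ge|v|^{-\kappa}e^{\delta|s|}$ in the stated region.

Fix $w^*\in\mathcal W$. For each $i$, choose $f_{i1},\dots,f_{iN}\in\mathcal F$ and real $p_{i1},\dots,p_{iN}\in C_c^\infty(B_i)$ with

$$\tfrac12\int\partial G_{f_{ij}}(z,w^*(z))\,p_{il}(z)\phi(z)\,dz=1_{\{j=l\}}.$$

Consider the matrices

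$$J^i_{jl}(w,v)=\int\partial G_{f_{ij}}(z,w(z))\,p_{il}(z)\cos^2(v\cdot z)\,\phi(z)\,dz.$$

By the Riemann–Lebesgue lemma, $J^i(w^*,v)\to I$ as $|v|\to\infty$. The second derivatives of the chosen $G_f$ are bounded, so $w^*$ has an open neighborhood $\mathcal U$ such that

$$\|J^i(w,v)-I\|\le\tfrac12\qquad\text{for all }i,\text{ all }w\in\mathcal U\text{ and all large }|v|.\tag{A2}$$

Countably many such neighborhoods cover $\mathcal W$. It is therefore enough to prove (R2) almost surely on $\{W\in\mathcal U\}$.

By the closed graph theorem, there are $r$ and $C$ such that $\|h\|_{\mathcal H}\le C\|h\|_{C^r}$ for every smooth $h$ supported in one of the closed balls $\overline{B_i}$. Fix $q>\max(r,6d+1)$. For a large integer $n$, put

$$\rho=n^{-q},\qquad E_n=\{s+iv:n\le|v|\le n+1,\ |s|\le2|v|\}.$$

Cover $E_n$ by at most $C(n/\rho)^{2d}$ balls of radius $\rho$ with centers in $E_n$. The constants below do not depend on $n$ or on the center.

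**Step 3 (perturbations adapted to one center).** Let $u_0=s_0+iv_0$ be a center. By (A1), there is an $i$ such that $s_0\cdot z\ge\delta|s_0|$ on $B_i$. Set

$$h_l(z)=p_{il}(z)\,e^{\delta|s_0|-s_0\cdot z}\cos(v_0\cdot z),\qquad \Psi(w,u)=e^{-\delta|s_0|}\big(\operatorname{Re}L_{f_{ij}}(w,u)\big)_{j\le N}.$$

The exponential in $h_l$ is at most one on $B_i$. Thus $|h_l|\le C$ and $\|h_l\|_{\mathcal H}\le Cn^r$. Also, $|h_l(z)e^{u\cdot z}|e^{-\delta|s_0|}\le C$ when $|u-u_0|\le1$. For such $u$ and any $\tau\in\mathbb R^N$, Taylor's formula for $G_f$ gives

$$\Psi(w+\tau\cdot h,u)=\Psi(w,u)+J^i(w,v_0)\tau+O\big(|\tau|^2+|\tau||u-u_0|\big),\tag{A3}$$

uniformly in $w$. By (A2), the $h_l$ are linearly independent.

Apply (F1), fix $W^\circ$, and write $w_\theta=W^\circ+\theta\cdot h$. Call $\theta$ *bad* if $w_\theta\in\mathcal U$ and $|\Psi(w_\theta,u)|\le\rho^2$ for some $u$ with $|u-u_0|\le\rho$.

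**Step 4 (volume of the bad set).** The derivative of $\Psi$ in $u$ can be exponentially large, so a net in $u$ does not control the bad set. We use polynomial approximation instead.

Partition $\mathbb R^N$ into cubes of side $\rho$. Suppose that a cube contains a bad point $\theta_0$, and put $J=J^i(w_{\theta_0},v_0)$. By (A3), each bad $\theta$ in the cube satisfies

$$|\Psi(w_{\theta_0},u)+J(\theta-\theta_0)|\le C\rho^2\qquad\text{for some }|u-u_0|\le\rho.$$

Since $|L_f(w,s+iv)|\le e^{|s|^2/2}$, the map $\Psi(w_{\theta_0},\cdot)$ is the real part of an entire map bounded by $e^{Cn^2}$ on $|u-u_0|\le1$. Let $\mathcal T:\mathbb R^{2d}\to\mathbb R^N$ be the real part of its Taylor polynomial of degree $n^2$ at $u_0$. For large $n$, Cauchy's estimates give

$$|\Psi(w_{\theta_0},u)-\mathcal T(u)|\le2e^{Cn^2}\rho^{n^2+1}\le\rho^2\qquad\text{when }|u-u_0|\le\rho.$$

Hence $-J(\theta-\theta_0)$ lies within $C\rho^2$ of the set $\mathcal T(\mathbb R^{2d})\cap[-C\rho,C\rho]^N$.

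Divide $[-C\rho,C\rho]^N$ into cells of side $\rho^2$, using $O(1/\rho)$ coordinate hyperplanes. The cell containing $\mathcal T(u)$ is determined by the signs of $O(1/\rho)$ polynomials of degree at most $n^2$ in $2d$ real variables. By (F2), the image of $\mathcal T$ meets at most $C(n^2/\rho)^{2d}$ cells. Since $\|J^{-1}\|\le2$, the bad points in our cube have volume at most

$$C(n^2/\rho)^{2d}\rho^{2N}.$$

**Step 5 (summation).** Let $\gamma$ be the density of $\theta$. In the norm $|\Gamma^{1/2}\theta|$, each cube has diameter at most $Cn^r\rho\le1$ for large $n$. Therefore

$$\sum_{\text{cubes}}\rho^N\sup_{\text{cube}}\gamma\le\int_{\mathbb R^N}\sup_{|y'-y|\le1}\phi(y')\,dy\le C.$$

So $\theta$ is bad with probability at most $C(n^2/\rho)^{2d}\rho^N$. Summing over the centers gives

$$Cn^{6d}\rho^{N-4d}=Cn^{6d-q},$$

which is summable in $n$. By the Borel–Cantelli lemma, almost surely on $\{W\in\mathcal U\}$, every $s+iv\in E_n$ with $n$ large satisfies

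$$\sup_f|L_f(W,s+iv)|\ge c\rho^2e^{\delta|s|}\ge c|v|^{-2q}e^{\delta|s|}.$$

This proves (R2) with $\kappa=2q+1$. ∎

**Proof of Theorem 1(i).** Let $\mathcal F$ consist of $\cos(ty)$ and $\sin(ty)$ for $0<t<1$, and put $k_t(z)=\int e^{ity}K_0(da,dy\mid z)$. The functions $\partial G_f(z,w(z))$ are the real and imaginary parts of $itk_t(z)e^{itw(z)}$.

Fix one of the balls $B_i$. Since $k_t\to1$ pointwise as $t\to0$, there are distinct $t_1,\dots,t_N$ and a set $E\subset B_i$ of positive measure on which no $k_{t_j}$ vanishes. For distinct $z_1,\dots,z_N\in E$, consider

$$\det\big(k_{t_j}(z_l)e^{it_jy_l}\big)_{j,l\le N}.$$

This is a nonzero real-analytic function of $y\in\mathbb R^N$, because its $N!$ terms have distinct frequencies. The vector $(W(z_l))_l$ has a density, because functions in $\mathcal H$ take arbitrary values at these points. Thus the determinant at $y_l=W(z_l)$ is almost surely nonzero.

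By Fubini's theorem, almost surely it is nonzero for almost every $(z_l)\in E^N$. The functions $k_{t_j}e^{it_jW}$ are then linearly independent over $\mathbb C$ on $B_i$. Their real and imaginary parts span a space of dimension at least $N$, and Lemma A1 applies. ∎

**Proof of Theorem 1(ii).** The points of $B$ at which $m(\cdot,1)$ is not locally constant do not lie in one hyperplane. Otherwise $m(\cdot,1)$ would be constant on each side of that hyperplane, and hence on $B$ by continuity. Choose $\zeta_0,\dots,\zeta_d$ among these points.

Let $\mathcal F$ consist of $1_{\{a=1\}}\cos(ty)$ and $1_{\{a=1\}}\sin(ty)$, for $t$ so small that the characteristic function $\chi(t)$ of the noise under $a=1$ is nonzero. The functions $\partial G_f(z,w(z))$ are the real and imaginary parts of

$$\operatorname{expit}'(g(z)+w(z))\,\chi(t)\,e^{itm(z,1)}.$$

The first factor is positive. The continuous function $m(\cdot,1)$ maps each $B_i$ onto a nondegenerate interval. So these complex functions are linearly independent on $B_i$ for distinct $t$, and Lemma A1 applies. ∎

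### A2.2 Proof of Theorem 2

Translate the true latent coordinates so that $z_*=0$.

**Step 1 (a holomorphic change of encoder).** The set

$$V=\{(\tilde u,u)\in\mathbb C^{\tilde d}\times\mathbb C^d:\tilde F(\tilde u)=F(u)\}$$

is the common zero set of a family of entire functions, so it is a closed analytic set. By equivalence, $(\tilde\mu(X),\mu(X))\in V$ almost surely. By (R1), $V$ projects injectively to $\mathbb C^{\tilde d}$.

A complex submanifold of dimension less than $\tilde d$ lies locally in the zero set of a nonzero holomorphic function. It therefore meets $\mathbb R^{\tilde d}$ in a null set. By (F3) and the relevance of $\tilde\mu$, some irreducible component of $V$ has dimension at least $\tilde d$. By (F3) again, this component is the graph of a holomorphic map $T:\Omega\to\mathbb C^d$ on a nonempty open set $\Omega\subset\mathbb C^{\tilde d}$. The graph is closed, so

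$$|T(\tilde u)|\to\infty\qquad\text{as }\tilde u\text{ tends to a point of }\partial\Omega.\tag{A4}$$

**Step 2 (a growth inequality).** Put $q(\tilde u)=T(\tilde u)\cdot T(\tilde u)$. We claim that

$$\operatorname{Re}q(\tilde u)\ge c|T(\tilde u)|-C(1+|\tilde u|^2)\qquad\text{on }\Omega.\tag{A5}$$

Write $T(\tilde u)=s+iv$, so that $\operatorname{Re}q=|s|^2-|v|^2$. If $|v|<\max(R,|s|/2)$, then $\operatorname{Re}q\ge\frac34|s|^2-R^2$ and $|T|\le\frac32|s|+R$. This gives (A5).

Otherwise, combine (R2) for $F$ with (4) for $\tilde F$ to obtain

$$|s|^2-|v|^2\ge2\delta|s|-2\kappa\log|v|-|\tilde u|^2.$$

If $|v|\le2|s|$, then $|T|\le3|s|$, and the linear term absorbs the logarithm. If $|v|>2|s|$, then $\frac34|v|^2\le2\kappa\log|v|+|\tilde u|^2$, so $|T|^2\le C(1+|\tilde u|^2)$. In both cases (A5) follows.

**Step 3 ($T$ is entire).** Let $g=e^{-q}$ on $\Omega$, and $g=0$ elsewhere. By (A4) and (A5), $g$ is continuous. By (F4), it is entire.

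Suppose that $\tilde u_0\notin\Omega$, and restrict $g$ to a complex line through $\tilde u_0$ and a point of $\Omega$. On this line, $\tilde u_0$ is an isolated zero of $g$. On a punctured disc around it, $g'/g=-q'$ with $q$ single-valued. Thus $g'/g$ has residue zero at a zero of $g$, which is impossible. Hence $\Omega=\mathbb C^{\tilde d}$.

**Step 4 ($T$ is affine).** By (A5) and the Borel–Carathéodory inequality on complex lines, $q$ is a polynomial of degree at most two. Then (A5) gives $|T|\le C(1+|\tilde u|^2)$, so $T$ is a polynomial map.

For real $\tilde u$, the measure $\tilde F(\tilde u)$ is real. Since $F(\bar u)=\overline{F(u)}$, property (R1) forces $T(\tilde u)$ to be real. Thus $q=\sum_jT_j^2$ is a sum of squares of real polynomials and has degree at most two. It follows that $T\tilde u=\Lambda\tilde u+b$, with $\Lambda$ and $b$ real.

By (R1), $V$ is exactly the graph of $T$. Therefore $\mu(X)=T\tilde\mu(X)$ almost surely. The relevance of $\mu$ implies that $\Lambda$ has rank $d$.

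**Step 5 (the latent covariance).** Put $\Sigma=\Lambda\Lambda^\top$. For $v\in\mathbb R^d$, the point $\tilde u=\Lambda^\top\Sigma^{-1}(iv-b)$ satisfies $T\tilde u=iv$ and $|\operatorname{Im}\tilde u|^2=v^\top\Sigma^{-1}v$. For large $|v|$, (R2) and (4) give

$$|v|^2-2\kappa\log|v|\le v^\top\Sigma^{-1}v.$$

Hence $\Sigma\preceq I$, and $S=I-\Sigma$ is a covariance matrix. For real $\tilde u$ and $\tilde e\sim N(0,I_{\tilde d})$,

$$\mathbb E\,K_S(\cdot\mid T(\tilde u+\tilde e))=F(T\tilde u)=\tilde F(\tilde u)=\mathbb E\,\tilde K(\cdot\mid\tilde u+\tilde e).$$

Apply the injectivity of $\mathsf P$ to a countable family of sets that determines measures. This proves (5).

**Step 6 (the remaining assertions).** Given $0\preceq S\prec I$, take $T=(I-S)^{1/2}$, $\tilde\mu=T^{-1}\mu$ and $\tilde K(\cdot\mid\tilde z)=K_S(\cdot\mid T\tilde z)$. This is an equivalent relevant model.

If $\tilde K$ is also resolving, exchange the two models to obtain a second affine map $\tilde T$. By relevance, $T\tilde T$ and $\tilde TT$ are identity maps. Both linear parts have norm at most one, so $T$ is an isometry and $S=0$. Now (2) and (5) give $\tilde Q=Q$. ∎

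### A2.3 Proof of Theorem 3

We first show that discarding latent noise preserves additivity only when the discarded noise causes no confounding.

**Lemma A2.** *Let $\pi$ and $m$ be measurable functions on $\mathbb R^k$ satisfying the conditions in Assumption 3. Under $\mathbb E_z$, let $\zeta$ have density $\pi(\zeta)\phi(\zeta-z)/\mathsf P\pi(z)$, and put $\bar m(z)=\mathbb E_zm(\zeta)$. Let $e$ be independent noise with a fixed law and finite variance. Suppose that the law of $m(\zeta)-\bar m(z)+e$ is the same for almost every $z$. Then, for every $z$, $m(\zeta)$ has the same law as $m(z+\xi)$, where $\xi\sim N(0,I_k)$.*

*Proof.* **Step 1 ($\bar m$ is affine).** Put $M_t=\mathsf P(\pi e^{itm})$. Fix $t\ne0$ so small that the characteristic functions of $e$ and of the common law are nonzero at $t$. By continuity in $z$, there is a constant $\omega\ne0$ such that

$$M_t=\omega\,e^{it\bar m}M_0\qquad\text{on }\mathbb R^k.\tag{A6}$$

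Restrict to any real line. The functions $M_t$ and $M_0$ extend to entire functions of order at most two, and $\bar m=\mathsf P(\pi m)/M_0$ extends meromorphically. By (A6),

$$M_t'/M_t-M_0'/M_0=it\,\bar m'.$$

The left side has at most simple poles, whereas a pole of $\bar m$ would give a pole of order at least two on the right. So $\bar m$ is entire. The entire function $e^{it\bar m}$ is a quotient of functions of order at most two, and hence has order at most two. By Hadamard's theorem, $\bar m$ is a polynomial of degree at most two on the line.

Next, both $|\nabla M_t|$ and $|\nabla M_0|$ are at most $M_0\,\mathbb E_z|\zeta-z|$. Thus (A6) gives $|\nabla\bar m(z)|\le C\,\mathbb E_z|\zeta-z|$. By Jensen's inequality and Assumption 3,

$$\exp\left(\tfrac14\mathbb E_z|\zeta-z|^2\right)\le\mathbb E_ze^{|\zeta-z|^2/4}\le C/M_0(z)\le e^{o(|z|^2)}.$$

Hence $|\nabla\bar m(z)|=o(|z|)$. So $\bar m$ is affine on every line, and $\bar m(z)=\beta\cdot z+b$.

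**Step 2 (two moments).** The variance of $m(\zeta)$ is a constant $c_0$. Therefore

$$\mathsf P(\pi m)=\bar m\,\mathsf P\pi,\qquad \mathsf P(\pi m^2)=\bar m\,\mathsf P(\pi m)+c_0\mathsf P\pi.$$

Gaussian integration by parts gives $\bar m\,\mathsf Pf=\mathsf P(\bar mf-\partial_\beta f)$ for tempered $f$, where $\partial_\beta=\beta\cdot\nabla$. Since $\mathsf P$ is injective, we have, in distributions,

$$\partial_\beta\pi=(\bar m-m)\pi,\qquad \partial_\beta(\pi m)=(\bar m-m)\pi m+c_0\pi.$$

If $\beta=0$, then $m=b$ almost everywhere, and the conclusion holds.

Suppose that $\beta\ne0$. The right sides are locally bounded, so $\pi$ and $\pi m$ have locally Lipschitz versions on almost every line parallel to $\beta$. Also, $\pi$ is locally bounded away from zero. On these lines,

$$\partial_\beta m=c_0,\qquad \partial_\beta\log\pi=\bar m-m.$$

Thus $\log\pi$ is a polynomial of degree at most two on each such line. It is bounded above and subquadratic, so it is constant.

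Consequently $m=\bar m$ almost everywhere, and $\pi$ depends only on the component orthogonal to $\beta$. Weighting a standard Gaussian by $\pi$ then leaves the law of $\beta\cdot\zeta$ unchanged. ∎

**Proof of Theorem 3.** Take $T$ and $S$ from Theorem 2. Disintegrating (5) shows that, for $\nu$-almost every $a$ and almost every $\tilde z$,

$$\tilde K(\cdot\mid\tilde z,a)=K_S(\cdot\mid T\tilde z,a),\qquad K_S(\cdot\mid z,a)=\frac{\mathbb E[\pi(a\mid z+\xi)K(\cdot\mid z+\xi,a)]}{\mathbb E\,\pi(a\mid z+\xi)},$$

where $\xi\sim N(0,S)$. Fix such an $a$. We claim that

$$K_S(\cdot\mid z,a)=\mathbb E\,K(\cdot\mid z+\xi,a)\qquad\text{for almost every }z.\tag{A7}$$

This is immediate if $S=0$, so suppose that $S\ne0$. The competing model is additive and $T$ is surjective. Hence the law $K_S(\cdot\mid z,a)$, centered at its mean, is the same for almost every $z\in\mathbb R^d$. By Fubini's theorem, this holds almost everywhere on almost every translate of the range of $S$. On such a translate, choose coordinates in which $\xi$ is standard normal. Lemma A2 then gives (A7).

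Given $X=x$, the variable $T\tilde Z$ has the nonsingular law $N(\mu(x),I-S)$. Integrating (A7) against this law yields $\tilde Q(\cdot\mid a,x)=Q(\cdot\mid a,x)$. ∎

### A2.4 Proof of Theorem 4

Every model in $\mathcal C_L$ is relevant and satisfies Assumption 3. First consider a deterministic sequence in $\mathcal C_L$ whose observed laws converge weakly to the true one.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $d$ is constant, $\sigma$ converges, $\mu$ converges in $C^1$, and $m$ and $\log\pi$ converge locally uniformly. The limit is an additive model. Its encoder has a Jacobian of full row rank at some point, so it is relevant.

By dominated convergence, the observed laws converge to that of the limit model. The limit model is therefore equivalent to the truth. The functions $\psi$ converge uniformly, because the encoders are uniformly bounded and the outcome functions have a common linear bound. By Theorem 3 and continuity in $x$, their limit is the true $\psi$. Hence the whole sequence of functions $\psi$ converges. The statement in probability follows by passing to almost surely convergent subsequences.

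For the last assertion, let $\hat M_n\in\mathcal N_n$ minimize, to within $1/n$, the criterion

$$D_n(M)=\sup_f\left|\frac1n\sum_{j=1}^n\Big(f(X_j,A_j,Y_j)-\mathbb E_M[f\mid X=X_j]\Big)\right|.$$

Here $f$ ranges over the $1$-Lipschitz functions bounded by one, which define the metric $d_{\rm BL}$ of weak convergence.

On $\mathbb R^d$, each map $F$ is Lipschitz in total variation with a universal constant. So the functions $x\mapsto\mathbb E_M[f\mid X=x]$ are bounded and Lipschitz, uniformly in $f$ and in $M\in\mathcal C_L$. Write $P_M$, $P_0$ and $\hat P_n$ for the model, true and empirical laws of $(X,A,Y)$. Then

$$\sup_{M\in\mathcal C_L}|D_n(M)-d_{\rm BL}(P_M,P_0)|\le C\,d_{\rm BL}(\hat P_n,P_0)\to0\qquad\text{a.s.}$$

The sieves satisfy $\inf_{M\in\mathcal N_n}d_{\rm BL}(P_M,P_0)\to0$ by assumption. Hence $d_{\rm BL}(P_{\hat M_n},P_0)\to0$, and the first assertion applies. ∎
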